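# A short proof of an oracle inequality for dynamic filtering with sub-Gaussian innovations

Claude

*Autonomous unpublished manuscript*

Cheng, Fan and Spokoiny showed that a filter selected from a finite family by minimal prediction error is nearly as accurate as the best filter in the family. The bound holds on an event where certain quadratic variations lie in prescribed ranges and are dominated by the filtering errors. We give a short, self-contained proof for conditionally sub-Gaussian innovations. It uses one exponential process with a decreasing rate, and needs no imported deviation bound, no slicing of the range of the variance and no mixing distribution. The constant and the exponent of the original theorem are kept, and the factor in front of the exponential is reduced. The printed moment condition and the printed range of the deviation level need correction, as we show by examples.

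## 1. Introduction

A dynamic filter predicts a time series from its past, and usually depends on a parameter such as a window length or an autoregressive order. Cheng, Fan and Spokoiny [3] choose this parameter by minimizing the accumulated prediction error. Their Theorem 1 bounds the probability, on the event mentioned above, that the root filtering error of the selected filter exceeds the ideal one by $3v\gamma$. Here $v$ is a noise level and $\gamma$ a deviation level.

The proof in [3] imports a deviation bound for self-normalized martingales from Liptser and Spokoiny [7], and concludes with a chain of square-root estimates. Most of the work lies in the imported bound. It is proved by cutting the range of the quadratic variation into geometric slices, treating each slice separately, adding the bounds and tuning the mesh. The usual alternatives are a union over epochs, as in [6], or an integral over exponential rates, as in [4]. All of these use a family of exponential supermartingales for each filter.

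For conditionally sub-Gaussian innovations, the theorem needs less. Factoring a difference of squares shows that each martingale only has to be controlled at $3\gamma/2$ times its random standard deviation, rather than at $\gamma$ times. At that level a single exponential process suffices for each tail. The probabilistic argument is then one conditional expectation, a telescoping sum and Markov's inequality.

The device of lowering the rate over time and paying through a power inequality comes from online learning. The closest earlier work is that of Gaillard, Stoltz and van Erven [5]. They use it for regret bounds and, in place of slicing, for a Bernstein-type inequality for martingales with increments bounded above. The form of the power inequality used below appears in Wintenberger [8], and the estimate of the increments of a square root is familiar from [1]. A different one-step recursion, for dyadic martingales and with a bound depending on the time horizon, is given in [2]. Our contribution is the particular process (5), together with the observation that it yields exactly the constant and the exponent of [3].

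Section 2 fixes the setting, and Section 3 contains the whole proof. Section 4 explains the corrections to the printed statement and plays no part in the proof.

## 2. The filtering problem

Let the observations be adapted to a filtration $(\mathcal F_t)$ and satisfy

$$Y_t=f_t+v_t\varepsilon_t, \tag{1}$$

where $f_t$ and $v_t$ are predictable and the $\varepsilon_t$ are martingale differences with conditional variance one. We assume that, for some $a>0$,

$$\boldsymbol E\left[e^{u\varepsilon_t}\mid\mathcal F_{t-1}\right]\le e^{au^2/2}\qquad\text{for all real }u. \tag{2}$$

By passing to the conditional distribution of $\varepsilon_t$, we may apply (2) with an $\mathcal F_{t-1}$-measurable $u$.

Let $\{\widehat f_{t,\lambda},\ \lambda\in\Lambda\}$ be any finite family of predictable filters. Their filtering and prediction errors are

$$R(\lambda)=\sum_{t=t_0}^T\big(f_t-\widehat f_{t,\lambda}\big)^2,\qquad \rho(\lambda)=\sum_{t=t_0}^T\big(Y_t-\widehat f_{t,\lambda}\big)^2 .$$

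The ideal parameter $\lambda_{I\!I}$ minimizes $R$, and the adaptive parameter $\widehat\lambda$ minimizes $\rho$. Put $g_{t,\lambda}=(f_t-\widehat f_{t,\lambda})v_t$ and

$$M_{t,\lambda}=\sum_{s=t_0}^t g_{s,\lambda}\varepsilon_s,\qquad V_{t,\lambda}^2=\sum_{s=t_0}^t g_{s,\lambda}^2 ,$$

with $V_{t,\lambda}\ge0$ and empty sums equal to zero. Expanding the square gives

$$\rho(\lambda)=R(\lambda)+2M_{T,\lambda}+\sum_{t=t_0}^T v_t^2\varepsilon_t^2. \tag{3}$$

As in [3], fix $v>0$ and constants $\vartheta>0$ and $B\ge1$, where $\vartheta$ and $B$ may depend on $\lambda$. Define

$$\mathcal A_\lambda=\{\vartheta\le V_{T,\lambda}^2\le\vartheta B\},\qquad \mathcal A=\bigcap_{\lambda\in\Lambda}\Big(\mathcal A_\lambda\cap\{V_{T,\lambda}^2\le v^2R(\lambda)\}\Big),$$

$$\alpha_\lambda(\gamma)=4\sqrt e\,(1+\log B)\,\gamma\, e^{-\gamma^2/(2a)} .$$

## 3. Choice of the filtering parameter

### 3.1. Properties of the adaptive selector

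We first bound the cross term in (3).

**Lemma 1** *Under (2), for every $\lambda\in\Lambda$ and $\gamma>0$,*

$$\boldsymbol P\big(2|M_{T,\lambda}|\ge3\gamma V_{T,\lambda},\ \mathcal A_\lambda\big)\le(2+\log B)\,e^{-\gamma^2/(2a)}. \tag{4}$$

**Proof.** We drop the index $\lambda$. Replacing $g_t$ by the predictable variable $g_t\,I(V_t^2\le\vartheta B)$ changes nothing on $\mathcal A_\lambda$, so we may assume that $V_T^2\le\vartheta B$ everywhere. Set

$$W_t=\max(V_t,\sqrt\vartheta),\qquad Z_t=\exp\Big\{\frac{\gamma\,(M_t-\gamma V_t)}{aW_t}\Big\}. \tag{5}$$

Both $V_t$ and $W_t$ are predictable and nondecreasing, and $g_t^2=V_t^2-V_{t-1}^2\le2W_t(V_t-V_{t-1})$. Hence (2), with $u=\gamma g_t/(aW_t)$, gives

$$\boldsymbol E[Z_t\mid\mathcal F_{t-1}]\le\exp\Big\{\frac{\gamma\,(M_{t-1}-\gamma V_{t-1})}{aW_t}\Big\}=Z_{t-1}^{\,W_{t-1}/W_t}\le Z_{t-1}+\log\frac{W_t}{W_{t-1}} .$$

The last step is $z^p\le pz+1-p\le z+\log(1/p)$, valid for $z\ge0$ and $0<p\le1$. Taking expectations and summing from $Z_{t_0-1}=1$, we obtain

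$$\boldsymbol EZ_T\le1+\boldsymbol E\log\big(W_T/\sqrt\vartheta\big)\le1+\tfrac12\log B .$$

On $\mathcal A_\lambda$ we have $W_T=V_T$, so there $2M_T\ge3\gamma V_T$ implies $Z_T\ge e^{\gamma^2/(2a)}$. Markov's inequality, applied once for $g_t$ and once for $-g_t$, gives (4). ∎

**Theorem 1** *Under (1) and (2), for every $\gamma>0$ and $v>0$,*

$$\boldsymbol P\Big(\sqrt{R(\widehat\lambda)}\ge\sqrt{R(\lambda_{I\!I})}+3v\gamma,\ \mathcal A\Big)\le\sum_{\lambda\in\Lambda}(2+\log B)\,e^{-\gamma^2/(2a)}. \tag{6}$$

**Proof.** By Lemma 1, it suffices to consider outcomes in $\mathcal A$ for which $2|M_{T,\lambda}|<3\gamma V_{T,\lambda}$ for all $\lambda$. For these, (3) and $\rho(\widehat\lambda)\le\rho(\lambda_{I\!I})$ give

$$R(\widehat\lambda)-R(\lambda_{I\!I})\le2|M_{T,\widehat\lambda}|+2|M_{T,\lambda_{I\!I}}|<3v\gamma\Big(\sqrt{R(\widehat\lambda)}+\sqrt{R(\lambda_{I\!I})}\Big).$$

The sum of square roots is positive on $\mathcal A$. Dividing by it yields $\sqrt{R(\widehat\lambda)}-\sqrt{R(\lambda_{I\!I})}<3v\gamma$. ∎

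The bound in the form given in [3] follows. The deviation lemma used there is stated for $\gamma\ge1$, and we can go somewhat below that range.

**Corollary 1** *Under (1) and (2), for every $\gamma\ge0.08$ and $v>0$,*

$$\boldsymbol P\Big(\sqrt{R(\widehat\lambda)}\ge\sqrt{R(\lambda_{I\!I})}+3v\gamma,\ \mathcal A\Big)\le\sum_{\lambda\in\Lambda}\alpha_\lambda(\gamma). \tag{7}$$

**Proof.** For $\gamma\ge1$, use (6) and $2+\log B\le4\sqrt e\,(1+\log B)\gamma$. For $0.08\le\gamma\le1$ the claim is trivial. Indeed, the event is empty if $\Lambda$ has one element. Otherwise, since (2) and unit variance force $a\ge1$, the right side is at least $8\sqrt e\,\gamma e^{-\gamma^2/2}>1$. ∎

Lemma 1 does not recover the inequality of [7], which controls $M_{T,\lambda}$ at the lower level $\gamma V_{T,\lambda}$. Slicing would also give a better exponent in (4). The simplification comes from the fact that neither refinement is needed for (7).

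### 3.2. Local choice

The local selector of [3] minimizes the prediction error over the last $m$ observations up to time $t$. The argument above places no restriction on the interval $[t_0,T]$. Thus, for each fixed $t$, Theorem 1 and Corollary 1 also hold for this selector, with all sums and the event $\mathcal A$ formed over $[t-m+1,t]$.

## 4. The form of the assumptions

In [3], inequality (7) is asserted for all $\gamma\ge0$, and the moment condition is printed as $\boldsymbol Ee^{u\varepsilon_t}\le e^{u^2/(2a)}$ for $u\ge0$. Read literally, that statement is false. It differs from Corollary 1 in four respects: the range of $\gamma$, the position of $a$, the sign of $u$, and the conditioning. We show that a correction is needed in each.

In all four examples, $f_t=0$, $v_t=v=1$ and $n=T-t_0+1$. There are two filters,

$$\widehat f_{t,1}=-\gamma/\sqrt n,\qquad\widehat f_{t,2}=4\gamma/\sqrt n,$$

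so that $\sqrt{R(2)}=\sqrt{R(1)}+3\gamma$. With $\vartheta=R(\lambda)$ and $B=1$, the event $\mathcal A$ is certain. Since $\rho(2)-\rho(1)=15\gamma^2-10\gamma n^{-1/2}\sum_t\varepsilon_t$, inequality (7) would imply

$$\boldsymbol P\Big(n^{-1/2}\sum_{t=t_0}^T\varepsilon_t>3\gamma/2\Big)\le8\sqrt e\,\gamma\,e^{-\gamma^2/(2a)}. \tag{8}$$

**Example 1** (*Small deviation levels*) Let $n=1$, and let $\varepsilon_t$ equal $1/4$ with probability $16/17$ and $-4$ otherwise. This variable is standardized and bounded, so (2) holds for some $a$. For $0<\gamma\le0.07$, the left side of (8) is $16/17>0.94$ and the right side is below $0.93$. Hence the threshold in Corollary 1 cannot be lowered to $0.07$.

**Example 2** (*The position of $a$*) Standard normal innovations satisfy the printed condition for every $a\le1$. For fixed $\gamma$, the right side of (8) tends to zero as $a\to0$, while the left side is a positive constant. One must therefore move $a$ to the numerator, as in (2), or equivalently replace $a$ by $1/a$ in $\alpha_\lambda$. The value $a\approx1.005$ quoted in §4.1 of [3] points to (2), because unit variance forces $a\le1$ in the printed condition.

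**Example 3** (*Both tails*) Let $n=1$ and $\varepsilon_t=1-\xi$, with $\xi$ standard exponential. Then $\boldsymbol Ee^{u\varepsilon_t}=e^u/(1+u)\le e^{u^2/2}$ for $u\ge0$. Reversing the signs of both filters turns the left side of (8) into $\boldsymbol P(\varepsilon_t<-3\gamma/2)=e^{-1-3\gamma/2}$. This exceeds the right side, with $a=1$, for large $\gamma$.

**Example 4** (*Conditioning*) Take an event in $\mathcal F_{t_0-1}$ of probability $p>0$. On it, let the innovations be independent, equal to $\pm10$ with probability $1/200$ each and to zero otherwise. Off it, let them be independent random signs. These are standardized martingale differences with symmetric laws. If $p$ is small enough, then

$$\boldsymbol E\varepsilon_t^{2k}=1-p+p\,10^{2k-2}\le(2k-1)!!\qquad\text{for all }k\ge1,$$

and so $\boldsymbol Ee^{u\varepsilon_t}\le e^{u^2/2}$ for all real $u$. For $\gamma=5\sqrt n$, however, the left side of (8) is at least $p\,200^{-n}$. The right side, with $a=1$, is $40\sqrt{en}\,e^{-12.5n}$, which is smaller for large $n$.
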